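# The simulation efficiency of approximate Bayesian computation MCMC with Global-Local proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the Global-Local ABC-MCMC sampler of Cao, Wang and Zhou can outperform both of its components when cost is counted in simulations. We bound its mean squared error from both sides at every run length. Under a mixing condition and a locality condition, neither local moves nor prior draws alone improve on rejection ABC in the long run. Their mixture multiplies the cost by the overlap between prior and posterior, up to the constants in those conditions. In product models the gain is exponential in the dimension, with the Chernoff information as its exponent. The gain disappears if the global proposal is adapted all the way to the posterior.

We then construct an exact local move that does better. It runs the 1-hit race, but gives up with probability $1/(2j)$ after the $j$-th unsuccessful round. At every simulation budget, it matches a lower bound valid for all estimators, up to a mixing factor and a noise factor. It needs no estimate of the likelihood.

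## 1 Introduction

Approximate Bayesian computation (ABC) replaces likelihood evaluations by calls to a simulator. Rejection ABC needs $1/Z$ simulations per posterior draw, where $Z$ is the prior probability of acceptance. The ABC-MCMC algorithm of Marjoram et al. (2003) raises the acceptance rate by proposing near the current state, but it stays for a long time wherever the ABC likelihood $L$ is small.

Lee and Łatuszyński (2014) show that this typically destroys geometric ergodicity, and that the 1-hit kernel of Lee (2012) can restore it. Bornn et al. (2017) show that a larger fixed number of simulations per proposal gains little. Andrieu et al. (2022) obtain subgeometric rates from weak Poincaré inequalities. For importance sampling, the efficient proposal is known to be the prior times $\sqrt L$ (Fearnhead and Prangle, 2012; Prangle, 2016; see also Alsing et al., 2018). Using it requires an estimate of $L$ (Li and Fearnhead, 2018).

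Mixtures of local and global moves have been studied for tractable likelihoods by Guan and Krone (2007) and Samsonov et al. (2022). Cao et al. (2024) bring them to ABC, with iterated sampling importance resampling (i-SIR) as the global move, and give conditions for geometric ergodicity. In their microlensing experiment, prior draws have a negligible acceptance rate. Adding them nevertheless raises the effective sample size, at five times the simulation cost. This leaves a basic question. *Per simulation, can the mixture be much better than both of its components, and how far is it from the best possible method?*

In this paper, we answer both parts. Let $\pi$ be the prior and $\mu$ the ABC posterior. Under the assumptions of Section 3, and up to the constants in them, the long-run cost of estimating a posterior probability relative to rejection ABC is as follows.

| Sampler | Relative cost |
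|---|---|
| Prior draws alone, local moves alone, or the 1-hit kernel | at least $1$ |
| Global-Local, with the posterior as global proposal | $1$ |
| Global-Local, with the prior as global proposal | $\int\min(d\pi,d\mu)$ |
| The new local move | $\big(\int\sqrt{d\pi\,d\mu}\big)^2$ |

The main results are a two-sided finite-sample bound for the Global-Local sampler (Theorem 1) and the optimality of the new move at every budget (Theorem 3). To our knowledge, neither has appeared before.

Section 2 describes the samplers, Section 3 states their properties, and Section 4 works out two examples. Section 5 concludes. All proofs are in the Appendix.

## 2 ABC-MCMC with global, local and racing moves

Let $\pi$ be a nonatomic prior on a standard Borel space, and let $P_\theta$ be the simulator. Normalize a bounded ABC kernel as $k(x)=K_\varepsilon(x,y)/\sup_{x'}K_\varepsilon(x',y)$. Put
$$L(\theta)=P_\theta(k),\qquad Z=\pi(L),\qquad \rho=L/Z,\qquad \mu=\rho\,\pi,$$
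and assume $L>0$. The joint ABC posterior of $z=(\theta,x)$ is $\tilde\mu(dz)=\pi(d\theta)P_\theta(dx)k(x)/Z$.

### 2.1 The Global-Local kernel

Let $R$ be a $\pi$-reversible kernel. The local move $Q$ draws $\theta'\sim R(\theta,\cdot)$ and $x'\sim P_{\theta'}$, and accepts with probability $1\wedge k(x')/k(x)$. Any proposal becomes $\pi$-reversible after a Metropolis–Hastings test against the prior. The resulting $Q$ is the usual ABC-MCMC move for an indicator kernel, and its two-stage version for other kernels.

The global move $G_N$ uses a fixed proposal $q=u\pi$, with $u>0$. It simulates $N$ independent candidates from $q(d\theta)P_\theta(dx)$. It then selects among them and the current state, with weights $w(z)=k(x)/(Zu(\theta))$. The Global-Local kernel is
$$K=\gamma G_N+(1-\gamma)Q .$$
As in Cao et al. (2024), a local move is charged one simulation and a global move $N$. The expected numbers of global and local simulations in $n$ iterations are thus
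$$B_g=n\gamma N,\qquad B_l=n(1-\gamma).$$

### 2.2 A local move based on an interrupted race

Call a simulation $x$ a *hit* with probability $k(x)$, so that a simulation at $\theta$ hits with probability $L(\theta)$. Fix $\alpha\in[0,1]$.

**Algorithm 1** (Single stage of the race $T_\alpha$, from state $\theta$).

1. Draw $\theta'\sim R(\theta,\cdot)$ and set $j=1$.
2. Simulate once at $\theta'$ and once at $\theta$.
3. If $\theta'$ hits, return $\theta'$. Otherwise, if $\theta$ hits, return $\theta$.
4. With probability $\alpha/j$, return $\theta$. Otherwise increase $j$ by one and go to step 2.

The endpoint $\alpha=0$ is the 1-hit kernel, and $\alpha=1$ is ABC-MCMC with one redundant simulation. Interrupting an exact accept–reject loop is an idea of Vats et al. (2022), who use a constant probability. The probabilities $\alpha/j$ come from Bernoulli factories for powers (Wästlund, 1999; Mendo, 2019).

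Write $L'=L(\theta')$, $b=L+L'-LL'$ and $c_j=\prod_{i=1}^j(1-\alpha/i)$. Round $j+1$ is reached with probability $c_j(1-b)^j$. By the binomial series, the expected number of rounds is
$$\sum_{j\ge0}c_j(1-b)^j=b^{\alpha-1}.\tag{1}$$
The proposal is therefore accepted with probability $L'b^{\alpha-1}$. Since $LL'b^{\alpha-1}$ is symmetric, $T_\alpha$ is $\mu$-reversible.

## 3 Properties

**Notations.** Chains start in stationarity. For $f\in L^2(\mu)$, let $\bar f=f-\mu(f)$ and
$$\mathrm{MSE}_n(f)=E\Big(\frac1n\sum_{t=0}^{n-1}\bar f(\theta_t)\Big)^2 .$$
A *median event* is an indicator $f=1_S$ with $\mu(S)=1/2$. Put
$$\mathcal O(q)=\int\min\Big\{1,\frac{d\mu}{dq}\Big\}\,d\pi,\qquad \mathcal A=\pi(\sqrt\rho).$$
Thus $\mathcal O(\pi)$ is the overlap of prior and posterior, and $\mathcal A$ is their Hellinger affinity.

**Definition 1.** The *relative cost* of a reversible sampler using $C$ simulations per iteration on average is
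$$\mathcal W=\frac{ZC\,\lim_n n\,\mathrm{MSE}_n(f)}{\mathrm{Var}_\mu(f)} .$$

Rejection ABC has $\mathcal W=1$. Our upper bounds use the first assumption below, and our lower bounds use the second.

**Assumption 1** (mixing, at a power $\beta\in[1,2]$). There is $g_\beta\in(0,1]$ such that, for all $\phi\in L^2(\mu)$,
$$\frac12\iint\pi(d\theta)R(\theta,d\theta')\,(L\wedge L')^\beta\,\{\phi(\theta)-\phi(\theta')\}^2\ \ge\ g_\beta\min_c\int L^\beta(\phi-c)^2\,d\pi .$$

**Assumption 2** (locality and noise). There are $\Lambda\ge1$ and $\kappa>0$ such that, for all $\theta$,
$$RL\le\Lambda L,\qquad P_\theta(k^2)/L-2\Lambda L\ge\kappa .$$

Assumption 1 gives a spectral gap to the ideal Metropolis chain with proposal $R$ and target proportional to $\pi L^\beta$. It does not require any ABC chain to have a gap. Locality holds when $\log L$ is Lipschitz and the steps of $R$ are bounded. For an indicator kernel, the noise condition holds with $\kappa=1/2$ once $L\le1/(4\Lambda)$.

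**Theorem 1.** *Let $f\in L^2(\mu)$, $n\ge1$, $N\ge1$ and $\gamma\in[0,1]$.*

*(i) Under Assumption 2, the Global-Local kernel satisfies*
$$\mathrm{MSE}_n(f)\ \ge\ \kappa\int\frac{\bar f^2\,d\mu}{1+2B_gZu+4\Lambda B_lL}.$$

*(ii) Suppose that Assumption 1 holds with $\beta=2$, and that $(N-1)q(L)\le1/2$. For any $l,m>0$ with $\mu(L\ge l,\ u\ge m)\ge1/2$,*
$$\mathrm{MSE}_n(f)\ \le\ 36\int\frac{\bar f^2\,d\mu}{1+B_gZ(u\wedge m)+g_2B_l(L\wedge l)}.$$

The lower posterior quartiles of $L$ and $u$ are always admissible as $l$ and $m$. The condition on $N$ says that a batch does not usually contain several hits.

**Corollary 1.** *Let $f$ be a median event.*

*(i) Under Assumption 2, $\mathcal W\ge\kappa\,\mathcal O(q)/(4\Lambda)$ for all $\gamma$ and $N$. Moreover, $\mathcal W\ge\kappa/(4\Lambda)$ if $\gamma=0$, or if $\gamma=1$ and $q=\pi$.*

*(ii) In the setting of Theorem 1(ii), let $u$ be a nondecreasing function of $L$. Then the bound holds without the truncations at $l$ and $m$, with $72$ in place of $36$. If also $\gamma=1/(N+1)$, then*
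$$\mathcal W\le144\,\mathcal O(q)/g_2 .$$

Part (ii) covers the prior, the posterior and every tempered posterior. An equal split of the budget is therefore optimal up to these constants. The sampler behaves like defensive importance sampling (Hesterberg, 1995) from $(q+\mu)/2$, with the local move supplying the unknown component $\mu$.

Two consequences stand out. With $q=\pi$, two moves that gain nothing separately combine to give a relative cost of order $\mathcal O(\pi)$. The prior draws do this by releasing the chain from regions where $L<Z$. With $q=\mu$, we have $\mathcal O(q)=1$, and the gain is lost for every $\gamma$ and $N$. This gives a reason to stop adaptation short of the posterior, as the inflated tolerance of Cao et al. (2024) does.

The Cauchy–Schwarz inequality gives $\mathcal O(q)\ge\mathcal A^2/2$ for every $q$. Also, $\mathcal O(\pi)\le\mathcal A$, and $\mathcal O(q)\le\mathcal A^2$ for $q\propto\pi\sqrt L$. The race reaches this last level without knowing $L$.

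**Theorem 2.** *For a median event, the kernel $T_\alpha$ satisfies*
$$\frac{\pi(\rho^\alpha)\,\pi(\rho^{1-\alpha})}{3\Lambda^3}\ \le\ \mathcal W\ \le\ \frac{8\,\pi(\rho^\alpha)\,\pi(\rho^{1-\alpha})}{g_{1+\alpha}} .$$
*The lower bound holds under Assumption 2, and the upper bound under Assumption 1 with $\beta=1+\alpha$.*

The product $\pi(\rho^\alpha)\pi(\rho^{1-\alpha})$ equals $1$ at both endpoints. It takes its minimum $\mathcal A^2$ at $\alpha=1/2$.

Long-run variances can be dominated by very rare excursions, so we also consider a hard budget of $B$ simulations. Define
$$\varphi_B=\min\{1,(BL)^{-1/2}\},\qquad e(B)=\mu(\varphi_B).$$
The following benchmark is an application of Le Cam's two-point method.

**Proposition 1.** *Suppose that $\mathrm{Var}_{P_\theta}(k)\ge\kappa L$ for all $\theta$, as Assumption 2 implies. Fix a bounded $f$ and an integer $B\ge1$. There is a second simulator, with $3/4\le dP^\dagger_\theta/dP_\theta\le5/4$, that has the following property.*

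*Consider any procedure that receives one posterior draw of $\theta$ and makes at most $B$ simulations, with fresh randomness and at adaptively chosen parameters. Under at least one of the two simulators, with probability at least $1/3$, its estimate of the posterior mean of $f$ has error at least $\kappa\,\mu(|\bar f|\varphi_B)/10$.*

For a median event, this error is $\kappa\,e(B)/20$.

**Theorem 3.** *Let Assumption 1 hold with $\beta=3/2$, and write $g=g_{3/2}$. Run $T_{1/2}$ until $B$ simulations have been used, and discard any unfinished iteration. Let $\hat F$ be the average of $f$ over the initial state and the completed iterations. If $0\le f\le1$ and $0<\eta<1$, then with probability at least $1-\eta$,*
$$|\hat F-\mu(f)|\ \le\ \frac{80}{\eta}\,\min\big\{g^{-1/2}e(B),\ e(g^2B)\big\}.$$

Replacing $P$ by $P^\dagger$ changes $g$ and $e(B)$ only by bounded factors. Hence one algorithm is locally minimax at every budget, up to factors involving only $g$ and $\kappa$. As $B\to\infty$, we have $BZ\,e(B)^2\to\mathcal A^2$, which is the last row of the table in Section 1.

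If the initial law has density at most $M$ with respect to the stationary law, the upper bound in Theorem 1 and the failure probability in Theorem 3 are multiplied by at most $M$.

## 4 Toy examples

Both examples use an indicator kernel and a median event. The assumptions are verified in Appendix A.5.

### 4.1 A diffuse prior

Let $\pi$ be uniform on $[0,s]$, for an integer $s\ge2$. Let $x$ be $\theta$ plus standard Laplace noise, and take $y=-1$ and $\varepsilon\le0.2$. Then $L=L_0e^{-\theta}$, with $L_0=\sinh(\varepsilon)/\mathrm e$. The kernel $R$ adds a uniform step in $[-1,1]$ and rejects exits from $[0,s]$.

Take $N=1$ and $\tau=BL_0\ge2$, where $B$ is the number of simulations. Note that $Z\asymp L_0/s$ and
$$\int_0^s\frac{e^{-\theta}\,d\theta}{a+\tau e^{-\theta}}=\frac1\tau\log\frac{a+\tau}{a+\tau e^{-s}} .$$
Section 3 then gives the following orders, with universal constants.

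| Sampler | $\tau\times$ squared error |
|---|---|
| Prior draws alone | $\min(\tau,s)$ |
| Local moves alone, or Global-Local with $q=\mu$ | $\min(\log\tau,s)$ |
| Global-Local with $q=\pi$, $\gamma=1/2$ | $\min(\log\tau,\log s)$ |
| $T_{1/2}$ | $O(1)$ |

The first three rows are mean squared errors, and the last is a bound in probability.

Cao et al. (2024) tune $\gamma$ by the expected squared jump per unit cost. With cost counted in simulations, this criterion is a weighted average of its values for the two moves. The local value is of order $L_0$. By (2) below, the value for prior draws is at most $2Z\,\mathrm{Var}_\mu(\theta)=O(L_0/s)$. For large $s$ the criterion therefore selects $\gamma=0$, and loses a factor of order at least $s/\log s$ in long runs.

### 4.2 A product model

Let $\pi=\pi_1^{\otimes p}$ and $L(\theta)=\prod_{i=1}^p\ell(\theta_i)$, where $0<\ell_0\le\ell\le1/2$ and $\ell$ is not almost surely constant. The kernel $R$ redraws one uniformly chosen coordinate from $\pi_1$. Set
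$$\psi(t)=-\log\int\{\ell/\pi_1(\ell)\}^t\,d\pi_1 .$$
By Chernoff (1952), $-p^{-1}\log\mathcal O(\pi)\to\max_{[0,1]}\psi$. Our results give
$$-\frac1p\log\mathcal W\ \longrightarrow\ \begin{cases}\max_{[0,1]}\psi&\text{for Global-Local with }q=\pi,\ N=1,\ \gamma=1/2,\\ 2\psi(1/2)&\text{for }T_{1/2}.\end{cases}$$
In contrast, $\mathcal W$ stays bounded away from zero for prior draws, for local moves and for the 1-hit kernel. Since $\psi$ is strictly concave and vanishes at $0$ and $1$, we have $0<\max\psi<2\psi(1/2)$. Both improvements are therefore exponential.

For instance, let $\ell=1/2$ on a set of prior probability $0.1$, and $\ell=1/162$ elsewhere. Up to subexponential factors, an effective sample costs $18^p$ simulations with rejection ABC, $10.8^p$ with the Global-Local sampler, and $6.48^p$ with $T_{1/2}$.

## 5 Conclusion

We have determined what the Global-Local mixture gains per simulation, up to mixing, locality and noise constants. Prior draws that are almost never accepted can reduce the cost of a local chain exponentially, even though a jump-distance criterion may discard them. An interrupted race goes further and attains the best possible accuracy, up to factors of the same kind.

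Three extensions remain open. First, the upper bounds weaken when $R$ rarely crosses between modes, since $g_\beta$ is then small. Second, we have held $q$ fixed rather than analysing its adaptation. Third, Proposition 1 does not cover simulations coupled by common random numbers.

## Appendix: Proofs

### A.1 Two lemmas on reversible chains

Let $K$ be reversible, with stationary law $\nu$ and Dirichlet form $\mathcal E(\phi)=\langle\phi,(I-K)\phi\rangle$. For centred $h\in L^2(\nu)$, let $\hat h_n=n^{-1}\sum_{t<n}h(z_t)$ and
$$\|h\|_{-1}^2=\sup_\phi\{2\langle h,\phi\rangle-\mathcal E(\phi)\}.$$
This is the integral of $(1-t)^{-1}$ against the spectral measure of $h$. For the long-run form of part (i) below, see Deligiannidis and Lee (2018).

**Lemma 1.**

*(i) If $K(z,\{z\}^c)\le a(z)\le1$, then $E\hat h_n^2\ge\int h^2\,\dfrac{1-a}{1+na}\,d\nu$.*

*(ii) If $\|\phi\|^2+n\mathcal E(\phi)\ge\min_c\int\omega(\phi-c)^2d\nu$ for all $\phi$, with $\omega>0$, then $E\hat h_n^2\le3\int h^2/\omega\,d\nu$.*

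*(iii) $nE\hat h_n^2\le2\|h\|_{-1}^2$.*

*Proof.* The quantity $E\hat h_n^2$ is the spectral integral of $v_n(t)=n^{-2}\mathbf 1^\top\Sigma\mathbf 1$, where $\Sigma=(t^{|i-j|})_{i,j\le n}$. We have $v_n\le1$ and
$$n(1-t)v_n(t)=1+t-\frac{2t(1-t^n)}{n(1-t)}\le2 .$$
This proves (iii), and gives $v_n\le3/\{1+n(1-t)\}$. Since $h$ is centred, the hypothesis of (ii) yields
$$\langle h,\{I+n(I-K)\}^{-1}h\rangle\le\sup_{\phi,c}\int\{2h(\phi-c)-\omega(\phi-c)^2\}\,d\nu\le\int h^2/\omega\,d\nu ,$$
which proves (ii).

For $|t|<1$, the autoregressive precision matrix gives $\mathbf 1^\top\Sigma^{-1}\mathbf 1=1+(n-1)(1-t)/(1+t)$. By Cauchy–Schwarz, $v_n\ge1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. Hence, by continuity on all of $[-1,1]$,
$$v_n(t)\ge\frac{1+t}{2+n(1-t)}=\frac1n\Big\{\frac{2n+2}{2+n(1-t)}-1\Big\}.$$
Also $\mathcal E(\phi)\le2\int a\phi^2d\nu$, so $2I+n(I-K)\le2(1+na)$ as operators. Inverting this inequality gives (i). ∎

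The next lemma uses the standard forward–backward martingale decomposition; see Wu (1999).

**Lemma 2.** *$E\sup_{j\ge n}\hat h_j^2\le100\,\|h\|_{-1}^2/n$.*

*Proof.* Assume that $\|h\|_{-1}<\infty$, and first let $h=(I-K)\phi$ with $\phi\in L^2(\nu)$. Put
$$D_t=\phi(z_t)-K\phi(z_{t-1}),\qquad D_t^*=\phi(z_{t-1})-K\phi(z_t).$$
These are martingale differences in forward and reversed time, respectively. Their second moments are at most $2\|h\|_{-1}^2$, as is $\|h\|^2$. Moreover,
$$j\hat h_j=\frac12\sum_{t=1}^{j-1}(D_t+D_t^*)+\frac12\{h(z_0)+h(z_{j-1})\}.$$

Take maxima over $j\le J$, and let $\Delta=\sqrt{2J}\,\|h\|_{-1}$. Doob's inequality bounds the $L^2$ norm of the maximal forward sum by $2\Delta$. A partial sum of the $D_t^*$ is the full sum minus a reversed partial sum, which gives the bound $3\Delta$. The boundary term contributes at most $\Delta$. Therefore
$$E\max_{j\le J}(j\hat h_j)^2\le(3.5\Delta)^2\le25J\|h\|_{-1}^2 .$$

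For general $h$, apply this to $(I-K)(\delta I+I-K)^{-1}h$. These functions converge to $h$ in $L^2$ as $\delta\downarrow0$, and have no larger $\|\cdot\|_{-1}$ norm. Summing over the blocks $2^in\le j<2^{i+1}n$ completes the proof. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

The weight of a candidate has mean one. Let $S_j$ be a sum of $j$ independent candidate weights. By exchangeability, the part of $G_N$ that selects a new candidate is
$$\tilde\mu(dz')\;E\,\frac{N}{w(z)+w(z')+S_{N-1}} .\tag{2}$$
In particular, $G_N$ is $\tilde\mu$-reversible, as is $Q$.

**Lower bound.** By Jensen's inequality, $G_N$ moves with probability at most
$$E\frac{S_N}{w+S_N}\le\frac{o_g}{1+o_g},\qquad o_g=\frac{NZu}{k}.$$
The kernel $Q$ moves with probability at most $RL/k\le\Lambda L/k$. On $\{k\ge2\Lambda L\}$, this is at most $o_l/(1+o_l)$, where $o_l=2\Lambda L/k\le1$.

By concavity, we may take $a=o/(1+o)$ on that set, with $o=\gamma o_g+(1-\gamma)o_l$. Take $a=1$ elsewhere. On $\{k\ge2\Lambda L\}$, since $k\le1$,
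$$\frac{1-a}{1+na}=\frac1{1+(n+1)o}\ge\frac{k}{1+2B_gZu+4\Lambda B_lL}.$$
Under $\tilde\mu$, the conditional mean of $k\,1\{k\ge2\Lambda L\}$ given $\theta$ is at least $P_\theta(k^2)/L-2\Lambda L\ge\kappa$. Lemma 1(i) proves Theorem 1(i).

**Upper bound.** Let $D=\{L\ge l,\ u\ge m\}$. For $\phi\in L^2(\tilde\mu)$, let $c=\tilde\mu(\phi\mid D)$. We bound three quadratic forms from below, all with this same centre.

*Step 1: the norm.* Since $\mu(D)\ge1/2$, Cauchy–Schwarz gives $\{c-\tilde\mu(\phi)\}^2\le\mathrm{Var}(\phi)$. Hence
$$\|\phi\|^2\ge\tfrac12\int(\phi-c)^2\,d\tilde\mu .\tag{3}$$

*Step 2: the global move.* Markov's inequality gives $Zm\le2Z\mu(u)=2q(L)$, so $N-1\le1/(Zm)$. For $z'\in D$, each of $w(z)$, $w(z')$ and $ES_{N-1}$ is then at most $1/\{Z(u\wedge m)\}$, where $u=u(\theta)$. By Jensen's inequality, the density in (2) is at least $NZ(u\wedge m)/3$. Restricting the Dirichlet form to $z'\in D$, and applying Jensen's inequality in $z'$, gives
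$$\mathcal E_{G_N}(\phi)\ge\frac{NZ}{12}\int(u\wedge m)(\phi-c)^2\,d\tilde\mu .\tag{4}$$

*Step 3: the local move.* First, $RL\ge g_2L$ almost everywhere. Otherwise $RL\le(g_2-\delta)L$ on a set of positive measure, for some $\delta>0$. For the indicator of a subset $U$ of that set, the left side of Assumption 1 is at most $(g_2-\delta)\pi(L^21_U)$. The right side is
$$g_2\,\pi(L^21_U)\{1-\pi(L^21_U)/\pi(L^2)\}.$$
As $\pi$ is nonatomic, a small enough $U$ gives a contradiction.

Let $\Phi(\theta)$ and $V(\theta)$ be the conditional mean and variance of $\phi$ under $\tilde\mu$. Using $k\wedge k'\ge kk'$,
$$\mathcal E_Q(\phi)\ge\frac1{2Z}\iint\pi(d\theta)R(\theta,d\theta')\,LL'\,\{\Phi(\theta)-\Phi(\theta')\}^2+\frac1Z\int L\,(RL)\,V\,d\pi .$$
Since $LL'\ge(L\wedge L')^2$, there is a constant $c_1$ with
$$\mathcal E_Q(\phi)\ge g_2J,\qquad J=\int L(\phi-c_1)^2\,d\tilde\mu .$$
Next, $l(c-c_1)^2\le2l\int_D(\phi-c_1)^2d\tilde\mu\le2J$. It follows that
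$$\int(L\wedge l)(\phi-c)^2\,d\tilde\mu\le2J+2l(c-c_1)^2\le\frac{6}{g_2}\,\mathcal E_Q(\phi).\tag{5}$$

Combining (3)–(5), the hypothesis of Lemma 1(ii) holds with
$$\omega=\tfrac1{12}\{1+B_gZ(u\wedge m)+g_2B_l(L\wedge l)\}.$$
This proves Theorem 1(ii). ∎

**Proof of Corollary 1.** Here $\bar f^2=\mathrm{Var}_\mu(f)=1/4$. Let $\lambda=B_g/(B_g+B_l)$. Multiply Theorem 1(i) by $Z(B_g+B_l)$ and let $n\to\infty$ to obtain
$$\mathcal W\ge\kappa\int\frac{d\mu}{2\lambda u+4\Lambda(1-\lambda)\rho}.$$
Part (i) follows, because $\int d\mu/\max(u,\rho)=\mathcal O(q)$ and $\int d\mu/\rho=1$.

For (ii), take $l$ to be a posterior median of $L$, and $m$ the corresponding value of $u$. The function $F=(1+B_gZu+g_2B_lL)^{-1}$ is nonincreasing in $L$. Truncation replaces it by its value $F_l$ at $L=l$ on the set $\{L>l\}$. Since
$$\mu(L>l)\,F_l\le F_l/2\le\mu(F1_{\{L\le l\}}),$$
truncation at most doubles its integral. When $\gamma=1/(N+1)$ we have $B_g=B_l$, and the bound on $\mathcal W$ follows. ∎

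### A.3 Proofs of Theorems 2 and 3

Since $b\le2(L\vee L')$, we have $LL'b^{\alpha-1}\ge2^{\alpha-1}(L\wedge L')^{1+\alpha}$. Assumption 1 therefore gives
$$\mathcal E_{T_\alpha}(\phi)\ge2^{\alpha-1}g_{1+\alpha}\min_c\int L^\alpha(\phi-c)^2\,d\mu .$$
Consequently, for centred $h$,
$$\|h\|_{-1}^2\le2^{1-\alpha}g_{1+\alpha}^{-1}\,\mu(h^2L^{-\alpha}).\tag{6}$$

**Proof of Theorem 2.** By (1) and $b\ge L$, the mean cost is $C\le2\mu(L^{\alpha-1})$. The upper bound follows from (6), Lemma 1(iii) and the identity
$$Z\,\mu(L^{\alpha-1})\,\mu(L^{-\alpha})=\pi(\rho^\alpha)\,\pi(\rho^{1-\alpha}).$$

Under Assumption 2, Jensen's inequality gives
$$C\ge2\mu\{(L+RL)^{\alpha-1}\}\ge\mu(L^{\alpha-1})/\Lambda .$$
The acceptance probability $a(\theta)=\int L'b^{\alpha-1}R(\theta,d\theta')$ is at most $\Lambda L^\alpha$. Assumption 2 also forces $L\le1/2$ everywhere, so $b\ge L'+L/2$. By Jensen's inequality again,
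$$a\le\int\frac{L'}{L'+L/2}\,R(\theta,d\theta')\le\frac{2\Lambda}{2\Lambda+1}.$$
Thus $(1-a)/a\ge L^{-\alpha}/(3\Lambda^2)$. Lemma 1(i), with $n\to\infty$, gives the lower bound. ∎

**Proof of Theorem 3.** Continue the chain beyond the budget. Let $X_t$ be the number of simulations in iteration $t$, and let $n_B$ be the number of iterations completed within the budget.

*Step 1: enough iterations are completed.* For $\alpha=1/2$, we have $c_j\le(j+1)^{-1/2}$, because $(1-1/(2i))^2\le i/(i+1)$. By (1),
$$E[X_1\wedge B\mid\theta_0]\le2\min\{L^{-1/2},2\sqrt B\}\le4\sqrt B\,\varphi_B(\theta_0).$$
Put $n=\lfloor\eta\sqrt B/\{12e(B)\}\rfloor$. If $n_B<n$, then $\sum_{t\le n}(X_t\wedge B)\ge B$. Stationarity and Markov's inequality give $P(n_B<n)\le\eta/3$.

*Step 2: splitting the function.* Choose $B'=B$ or $B'=g^2B$. Correspondingly, let $r=g^{-1/2}e(B)$ or $r=e(g^2B)$. In both cases,
$$e(B')\le r,\qquad g^{-1}\sqrt{B'/B}\;e(B')\,e(B)\le r^2 .$$
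Let $A=\{B'L>1\}$. If $\mu(A)=0$, then $r\ge1$ and an error of at most $80r/\eta$ is automatic. Otherwise, write $\bar f=h_1+h_2$, with $h_1=\{f-\mu(f\mid A)\}1_A$. Both parts are centred, and
$$|h_1|\le1_A,\qquad \mu(|h_2|)\le2\mu(A^c)\le2r .$$
By (6), $\|h_1\|_{-1}^2\le\sqrt{2B'}\,e(B')/g$.

*Step 3: bounds uniform in the stopping time.* Since $n+1\ge\eta\sqrt B/\{12e(B)\}$, Lemma 2 gives
$$E\sup_{j\ge n+1}\hat h_{1,j}^{\,2}\le1700\,r^2/\eta .$$
So $\sup_{j\ge n+1}|\hat h_{1,j}|\le72r/\eta$, except with probability at most $\eta/3$. By the maximal ergodic theorem, $\sup_{j\ge1}|\hat h_{2,j}|\le6r/\eta$, except with probability at most $\eta/3$.

The estimator averages $n_B+1$ states. Outside the three exceptional events, its error is therefore at most $78r/\eta$. Choose the $B'$ that gives the smaller $r$. ∎

### A.4 Proof of Proposition 1

Let $\xi=\mathrm{sgn}(\bar f)\,\varphi_B/4$ and $\kappa_\theta=\mathrm{Var}_{P_\theta}(k)/L\in[\kappa,1]$. Define
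$$\frac{dP^\dagger_\theta}{dP_\theta}(x)=1+\xi(\theta)\{k(x)-L(\theta)\}.$$
The new likelihood is $L(1+\xi\kappa_\theta)$. The new posterior is $\mu^\dagger=(1+\xi\kappa_\theta)\mu/c$, with $c\in[3/4,5/4]$. Hence
$$\mu^\dagger(f)-\mu(f)=\frac{\mu(|\bar f|\varphi_B\kappa_\theta)}{4c}\ge\frac{\kappa}{5}\,\mu(|\bar f|\varphi_B).$$

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\theta^\dagger\|P_\theta)\le\xi^2L\le\frac1{16B},\qquad \mathrm{KL}(\mu^\dagger\|\mu)\le\frac19 .$$
By the chain rule, the two laws of everything the procedure observes have divergence at most $25/144$. By Pinsker's inequality, their total variation distance is less than $1/3$.

The events of estimating the two posterior means with error below $\kappa\,\mu(|\bar f|\varphi_B)/10$ are disjoint. The two failure probabilities therefore sum to at least $2/3$. ∎

### A.5 The assumptions in the examples

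**Section 4.1.** Assumption 2 holds with $\Lambda=\mathrm e$ and $\kappa=1/2$. For Assumption 1, cut $[0,s]$ into intervals of length $1/2$. Let $m_j$ and $V_j$ be the uniform mean and variance of $\phi$ on the $j$-th interval, for $j\ge0$, and put $t=e^{-\beta/2}$.

Points in equal or adjacent intervals are within one step of each other. After division by $L_0^\beta/s$, the left side of Assumption 1 is at least a universal constant times
$$\sum_jt^j\{V_j+(m_{j+1}-m_j)^2\}.$$
With $c=m_0$, the integral on the right, divided by the same factor, is at most a universal constant times
$$\sum_jt^j\{V_j+(m_j-m_0)^2\}.$$
Now
$$t^{j/2}|m_j-m_0|\le\sum_{i<j}t^{(j-i)/2}\;t^{i/2}|m_{i+1}-m_i| .$$
Young's convolution inequality bounds the second sum by a constant times the first. Thus $g_\beta$ can be chosen independently of $s$ and $\varepsilon$.

**Section 4.2.** Assumption 2 holds with $\Lambda=1/(2\ell_0)$, and with $\kappa=1/2$ for large $p$. For the coordinate being redrawn,
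$$(\ell\wedge\ell')^\beta\ge\Lambda^{-\beta}\,\frac{\ell^\beta\,\ell'^{\,\beta}}{\pi_1(\ell^\beta)} .$$
So the ideal chain has a Dirichlet form at least $\Lambda^{-\beta}$ times that of the random-scan Gibbs sampler for the product measure proportional to $\pi L^\beta$. The Efron–Stein inequality then allows $g_\beta=\Lambda^{-\beta}/p$. ∎

## References

- Alsing, J., Wandelt, B. D. and Feeney, S. M. (2018). Optimal proposals for approximate Bayesian computation. arXiv:1808.06040.
- Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.
- Bornn, L., Pillai, N., Smith, A. and Woodard, D. (2017). The use of a single pseudo-sample in approximate Bayesian computation. *Stat. Comput.* 27.
- Cao, X., Wang, S. and Zhou, Y. (2024). An adaptive approximate Bayesian computation MCMC with Global-Local proposals. arXiv:2412.15644.
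- Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.
- Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* 28.
- Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation. *J. R. Stat. Soc. B* 74.
- Guan, Y. and Krone, S. M. (2007). Small-world MCMC and convergence to multi-modal distributions. *Ann. Appl. Probab.* 17.
- Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.
- Lee, A. (2012). On the choice of MCMC kernels for approximate Bayesian computation with SMC samplers. *Proc. Winter Simulation Conference*.
- Lee, A. and Łatuszyński, K. (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. *Biometrika* 101.
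- Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* 105.
- Marjoram, P., Molitor, J., Plagnol, V. and Tavaré, S. (2003). Markov chain Monte Carlo without likelihoods. *Proc. Natl. Acad. Sci. USA* 100.
- Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.* 129.
- Prangle, D. (2016). Lazy ABC. *Stat. Comput.* 26.
- Samsonov, S., Lagutin, E., Gabrié, M., Durmus, A., Naumov, A. and Moulines, E. (2022). Local-global MCMC kernels: the best of both worlds. *NeurIPS* 35.
- Vats, D., Gonçalves, F. B., Łatuszyński, K. and Roberts, G. O. (2022). Efficient Bernoulli factory Markov chain Monte Carlo for intractable posteriors. *Biometrika* 109.
- Wästlund, J. (1999). Functions arising by coin flipping. Technical report, KTH.
- Wu, L. (1999). Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 35.
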